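\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PB}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Q}{\overline{\Phi}}
\newcommand{\FWER}{\mathrm{FWER}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\title{Online FWER control by diffuse adaptive spending\\ for arbitrarily correlated normal test statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online procedures such as ADDIS-Spending gain power by adapting to false and to conservative null hypotheses. Their control of the familywise error rate (FWER) rests on independence or on a known local dependence structure. We show that this restriction can be dropped when the null statistics are jointly normal with known variances and the error budget is spent in small portions. If the spending sequence is non-increasing and starts below a non-explicit threshold that depends only on the level $\alpha$ and the two tuning parameters, then unmodified ADDIS-Spending controls the FWER for infinitely many hypotheses under every correlation structure. As the first term of the sequence tends to zero, the worst-case FWER tends to $1-e^{-\alpha}$, its limit under independence. In the same model, continuous spending with low intensity bootstrap weights, with or without discarding, controls the FWER over an infinite horizon once the resampling fractions are uniformly small. Counterexamples show that the results fail for merely marginally normal statistics and for graph-based procedures.
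\end{abstract}

\section{Introduction}

In platform trials, public databases and the repeated evaluation of algorithms, hypotheses arrive one at a time, and each must be decided before the next is seen. In this online setting \citep{foster}, the familywise error rate (FWER) can always be controlled by splitting the level $\alpha$ in advance. Much more power is obtained with ADDIS-Spending \citep{tian}, which charges the error budget only for $p$-values in an interval $(\lambda,\tau]$. Strong signals and very conservative null hypotheses are then tested almost for free.

The same applications, however, produce dependent test statistics, because data are shared. The proof of \citet{tian} requires independence. Its extension to local dependence, based on \citet{zrnic}, ignores every earlier $p$-value that might depend on the current one. If nothing is known about the dependence, no adaptivity is left.

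\citet{jfb} proposed a way out. They replace the indicators in the procedure by \emph{consistent weights}, which converge to constants as the sample size grows. The test levels become deterministic in the limit, and the Bonferroni inequality applies under any dependence. Their guarantee is asymptotic and concerns a fixed finite number of hypotheses. They leave open the case of an infinite horizon and the inclusion of discarding, and their finite sample result again needs independence.

In this paper we show that, for jointly normal null statistics with known variances, the effect that consistent weights are designed to produce also occurs without them. Once all individual levels are small, an adaptive spending procedure makes a false rejection essentially only when a certain deterministic Bonferroni procedure does. This holds although the adaptive levels themselves need not concentrate. It has the following consequences in this model, all for arbitrary unknown correlations and infinitely many hypotheses.
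\begin{enumerate}
\item As the largest individual level tends to zero, the worst-case FWER of an adaptive spending procedure with budget $\alpha$ tends to $1-e^{-\alpha}$ (Theorem~\ref{thm:main}). Independence is thus asymptotically least favourable.
\item Since $1-e^{-\alpha}<\alpha$, unmodified ADDIS-Spending has FWER at most $\alpha$ if its spending sequence is non-increasing and starts low enough. Any other non-increasing sequence can be used after a finite burn-in (Corollary~\ref{cor:addis}).
\item The continuous spending procedure of \citet{jfb} with bootstrap weights keeps its asymptotic guarantee over an infinite horizon. If the resampling fractions tend to zero uniformly, it allows discarding and has FWER at most $\alpha$ from some sample size on (Theorem~\ref{thm:cont}). In contrast, their continuous Adaptive-Graph can have FWER one at every sample size (Example~\ref{ex:graph}).
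\end{enumerate}
The thresholds in these statements do not depend on the correlations, but we do not obtain usable numerical values for them.

The closest offline results concern Bonferroni procedures with an estimated number of true null hypotheses or with discarding. These are known to be valid under independence, and in suitable versions under block dependence or, asymptotically, when the count in the denominator obeys a law of large numbers \citep{finner,gontscharuk,guo,ellis}. We assume no such law. \citet{datta} obtain the limiting FWER of non-adaptive procedures under decaying normal correlations. Worst cases over all normal correlations have recently been studied for the Benjamini--Hochberg procedure \citep{lei,wei}, which reacts to small $p$-values only. Here we must relate the extremes of a normal vector to the number of its coordinates in a fixed central interval (Lemmas~\ref{lem:gap} and~\ref{lem:count}). Related structural results on normal maxima are due to \citet{dez}, from whom we take the use of maximal nearly orthogonal subsets.

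Section~\ref{sec:prelim} describes the model and the existing procedures. Section~\ref{sec:main} contains the main results and Section~\ref{sec:counter} the counterexamples. We close with a discussion in Section~\ref{sec:disc}. Three longer proofs are deferred to the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and model set-up}

Hypotheses $H_1,H_2,\dots$ are tested with $p$-values $P_1,P_2,\dots$ at levels $\alpha_i$ that depend on the past, and $R_i=\ind\{P_i\le\alpha_i\}$. Let $\mathcal H^0$ be the set of indices of true null hypotheses and $\mathcal H^0(N)=\mathcal H^0\cap\{1,\dots,N\}$. We put
\[
V(N)=\sum_{i\in\mathcal H^0(N)}R_i,\qquad \FWER(N)=\PB\{V(N)\ge1\},\qquad \FWER(\infty)=\lim_{N\to\infty}\FWER(N).
\]
We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\Q=1-\Phi$ and $z_x=\Q^{-1}(x)$. A \emph{null vector} is a finite jointly normal vector with unit variances and means $\mu_i\le0$. Its correlation matrix is arbitrary and may be singular.

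\begin{assumption}\label{ass}
For $i\in\mathcal H^0$ we have $P_i=\Q(Z_i)$, and $(Z_i)_{i\in\mathcal H^0(N)}$ is a null vector for every $N$.
\end{assumption}

Nothing is assumed about the $p$-values of false hypotheses or about their dependence on the others. The assumption covers one-sided $z$-tests on normal data with any fixed pattern of overlap. For two-sided tests see Remark~\ref{rem:ext}.

\subsection{Existing procedures for online familywise error rate control}

Let $\alpha\in(0,1)$ and $0\le\lambda<\tau\le1$, and let $(\gamma_k)_{k\ge1}$ be a non-increasing, non-negative sequence with sum one. \emph{ADDIS-Spending} \citep{tian} uses the levels
\begin{equation}\label{eq:addis}
\alpha_i=\alpha(\tau-\lambda)\gamma_{k(i)},\qquad k(i)=1+\sum_{j<i}\ind\{\lambda<P_j\le\tau\}.
\end{equation}
The case $\tau=1$ is called \emph{Adaptive-Spending}.

For the procedure of \citet{jfb}, let $\lambda>0$ and let the $i$-th statistic $Z_{i,n}$ be based on $n_i$ observations, where $n$ is an overall sample size parameter. A parametric bootstrap of size $m(n_i)\le n_i$ yields a statistic with conditional law $\mathcal N(\nu_{i,n}Z_{i,n},1)$, where $\nu_{i,n}=\{m(n_i)/n_i\}^{1/2}\in(0,1]$. The conditional probability that its $p$-value lies in $(\lambda,\tau]$ is
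\begin{equation}\label{eq:xi}
\xi_{i,n}=\psi(\nu_{i,n}Z_{i,n}),\qquad \psi(y)=\Phi(z_\lambda-y)-\Phi(z_\tau-y).
\end{equation}
Let $f:[1,\infty)\to[0,\infty)$ be continuous, non-increasing and integrable, with $f(1)>0$. \emph{Continuous spending} uses
\begin{equation}\label{eq:cont}
\alpha_{i,n}=\frac{\alpha(\tau-\lambda)}{s}f\Bigl(1+\sum_{j<i}\xi_{j,n}\Bigr),\qquad s=(\tau-\lambda)f(1)+\int_1^\infty f(x)\,dx .
\end{equation}
\citet{jfb} consider $\tau=1$ and prove $\limsup_n\FWER_n(N)\le\alpha$ for each finite $N$. The choice $\tau<1$ adds discarding to their procedure.

Both existing proofs bound $\E V(N)$. This cannot work for \eqref{eq:addis} under Assumption~\ref{ass}: if all statistics are the same standard normal variable and $\alpha_1\le\lambda$, then $\E V(N)\ge N\alpha_1$. Moreover, some condition on the spending sequence is needed.

\begin{example}\label{ex:cluster}
Let $\alpha_1<\lambda$, $r=(z_{\alpha_1}-z_\lambda)/2$ and $\sigma=r(2\log N)^{-1/2}$. Put $Z_i=(1-\sigma^2)^{1/2}Y+\sigma Y_i$ for $i\le N$, with independent standard normal $Y,Y_1,\dots,Y_N$. As $N\to\infty$, the smallest and largest statistic converge in probability to $Y-r$ and $Y+r$. If $Y>(z_{\alpha_1}+z_\lambda)/2$, then in the limit all $p$-values are below $\lambda$, the level in \eqref{eq:addis} stays at $\alpha_1$, and a rejection occurs. Hence
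\[
\liminf_{N\to\infty}\FWER(N)\ge\Q\{(z_{\alpha_1}+z_\lambda)/2\}.
\]
For $\alpha=0.05$, $\lambda=1/2$, $\tau=1$ and $\gamma_1=6/\pi^2$, this exceeds $0.13$.
\end{example}

\subsection{Gaussian inequalities}

Let $G$ be standard normal in $\R^d$, let $F:\R^d\to\R$ be $\ell$-Lipschitz, and let $K\subseteq\R^d$ be a Borel set. We write $F$ for $F(G)$. We use four classical facts; for the first three see \citet{lt} and \citet{ledoux}.
\begin{itemize}
\item[(G1)] \emph{Concentration.} We have $\operatorname{var}F\le\ell^2$ and $\E e^{x(F-\E F)}\le e^{x^2\ell^2/2}$ for $x\in\R$. Consequently, a median of $F$ is within $\ell$ of $\E F$, each tail of $F-\E F$ at distance $u>0$ has probability at most $e^{-u^2/(2\ell^2)}$, and $|\E(F\mid B)-\E F|\le\ell\{2\log(1/\PB(B))\}^{1/2}$ for events $B$ of positive probability.
\item[(G2)] \emph{Isoperimetry.} If $\PB(G\in K)=\Q(u)$, then the open $\Delta$-neighbourhood of $K$ has probability at least $\Q(u-\Delta)$. Consequently, $\PB(F\le\operatorname{med}F-\ell u)\le\Q(u)$ for $u>0$.
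\item[(G3)] \emph{Sudakov's inequality.} If $k$ jointly normal variables are standard normal with pairwise correlations at most $1/2$, their expected maximum is at least $c(\log k)^{1/2}$, with a universal $c>0$.
\item[(G4)] \emph{Hypercontractivity and its reverse} \citep{nelson,borell}. Let $G=\rho^{1/2}G'+(1-\rho)^{1/2}G''$ with independent standard normal $G',G''$ and $0<\rho\le1/4$. If $p=\PB(G\in K)>0$, then
\[
\E\{\PB(G\in K\mid G')^{1/\rho}\}\le p^{1/(2\rho)},\qquad \E\{\PB(G\in K\mid G')^{-1}\}\le p^{-2}.
\]
\end{itemize}
We always represent a null vector $(Z_i)_{i\in I}$ as $Z_i=\mu_i+\langle v_i,G\rangle$ with unit vectors $v_i$. For non-empty $U\subseteq I$, the maximum $M_U=\max_{i\in U}Z_i$ is a $1$-Lipschitz function of $G$. We set $M_\emptyset=-\infty$.

\section{Adaptive spending under arbitrary correlation}\label{sec:main}

\subsection{Spending procedures}

\begin{definition}[Spending procedure]\label{def}
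A \emph{weight function} is a bounded, Riemann integrable function $w:[0,1]\to[0,\infty)$ with $\int_0^1w=1$. A \emph{spending function} is a non-increasing function $a:[0,\infty)\to[0,1)$ with finite \emph{budget} $A=\int_0^\infty a$. An online procedure is a \emph{$(w,a)$-spending procedure} if
\[
\alpha_i\le a\Bigl\{\sum_{j<i}(1-R_j)w(P_j)\Bigr\}\quad\text{for all }i.
\]
The \emph{plain} $(w,a)$-spending procedure has levels $\alpha_i=a\{\sum_{j<i}w(P_j)\}$.
\end{definition}

The factors $1-R_j$ allow for the closed versions of such procedures \citep{closure,jfb}, in which rejections are not charged. The weight function need not be monotone or continuous. ADDIS-Spending is the plain procedure with
\begin{equation}\label{eq:wa}
w=\frac{\ind_{(\lambda,\tau]}}{\tau-\lambda},\qquad a(x)=\alpha(\tau-\lambda)\gamma_{1+\lfloor(\tau-\lambda)x\rfloor},\qquad A=\alpha .
\end{equation}

\subsection{Main result}

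The danger under dependence is that very many null statistics avoid the interval in which they would be charged, while still producing large values. The first lemma limits this: a null vector with a large maximum rarely leaves a gap.

\begin{lemma}\label{lem:gap}
Let $(Z_i)_{i\in I}$ be a non-empty null vector, $b\in\R$ and $\Delta>0$. Let $D_I$ be the event that $|Z_i-b|\ge\Delta$ for all $i\in I$, and put $C_0=\exp\{\Delta(2+|b|)+\Delta^2/2\}$.
\begin{itemize}
\item[(a)] $\PB(D_I)\le C_0\exp(-\Delta\,\E M_I)$.
\item[(b)] If $\mu_i\le-y$ for all $i\in I$, then $\PB(D_I\cap\{M_I\ge b\})\le C_0e^{-\Delta y}$.
\end{itemize}
\end{lemma}

\begin{proof}
As a subset of $\R^d$, the event $D_I$ is the union over $S\subseteq I$ of the cells
\[
K_S=\{Z_i\ge b+\Delta\text{ for }i\in S,\ Z_i\le b-\Delta\text{ for }i\notin S\}.
\]
Distinct cells have distance at least $2\Delta$, so their open $\Delta$-neighbourhoods are disjoint. For every $u\in\R$,
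\[
\Q(u-\Delta)=\int_u^\infty\varphi(x)e^{x\Delta-\Delta^2/2}\,dx\ge e^{u\Delta-\Delta^2/2}\,\Q(u).
\]
By (G2), passing to the neighbourhood multiplies the probability of a cell with $\PB(K_S)\le\Q(u)$ by at least $e^{u\Delta-\Delta^2/2}$. Therefore
\begin{equation}\label{eq:cells}
\sum_{S:\ \PB(K_S)\le\Q(u)}\PB(K_S)\le e^{\Delta^2/2-u\Delta}.
\end{equation}
In (b) only cells with $S\ne\emptyset$ occur. Each has probability at most $\Q(y-|b|)$, so \eqref{eq:cells} gives the claim.

For (a) put $u=\E M_I-2-|b|$. We may assume $u>0$. Fix $S$. By (G1) we have $\E(M_U-\E M_U)_+\le1/2$ for non-empty $U$. Hence one of $M_S$ and $M_{I\setminus S}$ has mean at least $\E M_I-1$, and so median at least $u+|b|$. By (G2), this maximum is at most $|b|$ with probability at most $\Q(u)$.

Now $G\in K_S$ implies $M_{I\setminus S}(G)\le b$. It also implies $M_S(-G)\le-b$, because
\[
\mu_i-\langle v_i,G\rangle=2\mu_i-Z_i\le-b\qquad(i\in S).
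\]
Since $-G$ has the same law as $G$, we obtain $\PB(K_S)\le\Q(u)$ in either case. Thus \eqref{eq:cells} covers all cells.
\end{proof}

The next lemma is the key step. If the total weight is at most $T$ with even a small probability, then only about $T$ coordinates matter for exceedances of the Bonferroni threshold for $T$ tests, however many coordinates there are. The proof is given in the Appendix.

\begin{lemma}\label{lem:count}
Let $h:\R\to[0,\infty)$ be Lipschitz with $\int h\varphi=1$, and let $\eta\in(0,1/2)$. There is $t_*=t_*(h,\eta)$ with the following property. Let $t\ge t_*$ and $0\le T\le t^2e^{t^2/2}$, and let $(Z_i)_{i\in I}$ be a null vector with
\[
\PB\Bigl\{\sum_{i\in I}h(Z_i)\le T\Bigr\}\ge t^{-4}.
\]
Then there is a deterministic set $J\subseteq I$ with
\[
|J|\le\frac{T}{1-\eta}\qquad\text{and}\qquad\PB(M_{I\setminus J}\ge t)\le5t^{-4}.
\]
\end{lemma}

We apply this to all level sizes at once, to replace the adaptive levels by deterministic ones.

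\begin{lemma}\label{lem:det}
Let $w$ be a weight function and $\varepsilon>0$. The following holds for all $q>0$ below a threshold depending only on $w$ and $\varepsilon$. For every $(w,a)$-spending procedure with $a(0)\le q$ and $A\le1$, every distribution satisfying Assumption~\ref{ass} and every $N$, there are constants $\beta_i\in[0,q]$ with
\[
\sum_{i\in\mathcal H^0(N)}\beta_i\le A+\varepsilon,\qquad
\PB\{V(N)\ge1\text{ and }P_i>\beta_i\text{ for all }i\in\mathcal H^0(N)\}\le\varepsilon .
\]
\end{lemma}

\begin{proof}
Choose $\eta\in(0,1/2)$ with $(1+\eta)(1-\eta)^{-3}\le1+\varepsilon$, and an integer $K\ge1$ with $(1-\eta)^{K+1}\le\eta^2$. By Riemann integrability, $w$ has a non-negative Lipschitz minorant with integral $1-\eta$ that vanishes near $0$ and $1$. Hence $w\{\Q(z)\}\ge(1-\eta)h(z)$ for a compactly supported $h$ as in Lemma~\ref{lem:count}. Relabel $\mathcal H^0(N)$ in increasing order as $1,\dots,N'$, and put $S_i=\sum_{j\le i}h(Z_j)$.

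\emph{Step 1: discretization.} Let $u(y)$ be the length of the interval $\{x:a(x)>y\}$. Then $u$ is non-increasing with $\int_0^\infty u=A$. For integers $k\ge-K$ define
\[
q_k=q(1-\eta)^k,\qquad t_k=z_{q_k},\qquad T_k=u(q_{k+1})/(1-\eta).
\]
Comparing a lower sum with the integral gives
\begin{equation}\label{eq:budget}
\sum_{k\ge0}(q_k-q_{k+1})T_k=(1-\eta)^{-2}\sum_{k\ge0}(q_{k+1}-q_{k+2})u(q_{k+1})\le(1-\eta)^{-2}A .
\end{equation}
Suppose the first false rejection occurs at $i$. Then $q_{k+1}<P_i\le q_k$ for some $k\ge0$. For small $q$ we have $h(Z_i)=0$, and so $q_{k+1}<\alpha_i\le a\{(1-\eta)S_i\}$. Therefore
\begin{equation}\label{eq:event}
Z_i\ge t_k\qquad\text{and}\qquad S_i\le T_k .
\end{equation}

\emph{Step 2: deterministic index sets.} For $k\ge0$ let $\delta_k=t_{k-K}^{-4}$, and let $N_k$ be the largest $j\in\{0,\dots,N'\}$ with $\PB(S_j\le T_k)\ge\delta_k$. Since $T_k$ is non-decreasing and $\delta_k$ is decreasing, $N_k$ is non-decreasing. From $yu(y)\le1$ we get
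\[
T_k\le(1-\eta)^{-K-2}/\Q(t_{k-K}).
\]
Also $1/\Q(t)\le6te^{t^2/2}$ for $t\ge1$. For small $q$, Lemma~\ref{lem:count} therefore applies to $(Z_i)_{i\le N_k}$ with $T=T_k$ and $t=t_{k-K}$, for every $k\ge0$. Let $J_k$ be the resulting set.

Let $\mathcal E$ be the event that, for some $k\ge0$, either $S_i\le T_k$ for some $i>N_k$, or $Z_i\ge t_{k-K}$ for some $i\le N_k$ outside $J_k$. For small $q$ we have $t_j^2\ge\log(1/q_j)$ for all $j\ge-K$, and so
\[
\PB(\mathcal E)\le6\sum_{k\ge0}\delta_k\le6\sum_{k\ge0}\Bigl\{\log\frac1q+(k-K)\log\frac1{1-\eta}\Bigr\}^{-2}.
\]
This is at most $\varepsilon$ for small $q$.

Suppose that \eqref{eq:event} holds outside $\mathcal E$. For $k\le l\le k+K$ we then have $i\le N_k\le N_l$ and $Z_i\ge t_k\ge t_{l-K}$. Hence $i$ belongs to $J_k'=J_k\cap\dots\cap J_{k+K}$. Define
\[
\beta_i=\max\{q_k:k\ge0,\ i\in J_k'\},\qquad\max\emptyset=0 .
\]
Outside $\mathcal E$, the first false rejection then satisfies $P_i\le\beta_i$.

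\emph{Step 3: the sum of the levels.} For $k-K\le l\le k$ we have $J_l'\subseteq J_k$. Thus
\begin{align*}
\sum_i\beta_i&=\sum_{k\ge0}(q_k-q_{k+1})\Bigl|\bigcup_{0\le l\le k}J_l'\Bigr|
\le\sum_{k\ge0}(q_k-q_{k+1})\Bigl(|J_k|+\sum_{0\le l<k-K}|J_l|\Bigr)\\
&=\sum_{k\ge0}(q_k-q_{k+1}+q_{k+K+1})|J_k|\le(1+\eta)\sum_{k\ge0}(q_k-q_{k+1})|J_k| ,
\end{align*}
where we used $q_{k+K+1}\le\eta^2q_k=\eta(q_k-q_{k+1})$. By \eqref{eq:budget} and $|J_k|\le T_k/(1-\eta)$, the right-hand side is at most $(1+\varepsilon)A\le A+\varepsilon$.
\end{proof}

The $\beta_i$ depend on the unknown distribution, but they appear only in the analysis. The Bonferroni inequality would now give $\FWER(\infty)\le A+2\varepsilon$. To get below $A$ we need an analogue of the two-sided inequality of \citet{sidak}. For one-sided tests that inequality fails under negative correlation, but it holds in the limit of small levels. The proof is in the Appendix.

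\begin{lemma}\label{lem:sidak}
For every $\varepsilon>0$ there is $q>0$ such that, for every null vector $(Z_i)_{i\in I}$ and all constants $\beta_i\in[0,q]$ with $\sum_i\beta_i\le2$,
\[
\PB\{\Q(Z_i)\le\beta_i\text{ for some }i\in I\}\le1-\exp\Bigl(-\sum_{i\in I}\beta_i\Bigr)+\varepsilon .
\]
\end{lemma}

The last two lemmas yield the main result.

\begin{theorem}\label{thm:main}
For every weight function $w$ and every $\varepsilon>0$ there is $q=q(w,\varepsilon)>0$ with the following property. Let $a$ be a spending function with $a(0)\le q$ and budget $A\le1$. Under Assumption~\ref{ass}, every $(w,a)$-spending procedure satisfies
\[
\FWER(\infty)\le1-e^{-A}+\varepsilon .
\]
If all hypotheses are true and the $p$-values are independent and uniform, the plain procedure satisfies $\FWER(\infty)\ge1-e^{-A}-\varepsilon$.
\end{theorem}

\begin{proof}
We may assume $\varepsilon\le1$. Lemmas~\ref{lem:det} and~\ref{lem:sidak}, each with $\varepsilon/3$, give
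\[
\FWER(N)\le1-e^{-A-\varepsilon/3}+2\varepsilon/3\le1-e^{-A}+\varepsilon .
\]
Since $q$ does not depend on $N$, we may let $N\to\infty$.

For the lower bound put $\eta=\varepsilon/3$. By the strong law of large numbers there is $K=K(w,\eta)$ such that, with probability at least $1-\eta$, we have $\sum_{j\le i}w(P_j)\le(1+\eta)i+K$ for all $i\ge0$. On this event $\alpha_i\ge\beta_i:=a\{(1+\eta)(i-1)+K\}$. If $Kq\le\eta$, then $\sum_i\beta_i\ge(A-Kq)/(1+\eta)\ge A-2\eta$. Hence $\FWER(\infty)\ge1-\prod_i(1-\beta_i)-\eta\ge1-e^{-A}-3\eta$.
\end{proof}

\subsection{ADDIS-Spending}

\begin{corollary}\label{cor:addis}
Fix $\alpha\in(0,1)$ and $0\le\lambda<\tau\le1$, and consider non-increasing sequences $(\gamma_k)$ with sum one.
\begin{itemize}
\item[(a)] There is $\gamma^*=\gamma^*(\alpha,\lambda,\tau)>0$ such that ADDIS-Spending with $\gamma_1\le\gamma^*$ has $\FWER(\infty)\le\alpha$ for every distribution satisfying Assumption~\ref{ass}. The supremum of $\FWER(\infty)$ over these distributions tends to $1-e^{-\alpha}$ as $\gamma_1\to0$.
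\item[(b)] For every $(\gamma_k)$ there is an integer $k_0$ such that the same error control holds if each of the first $k_0$ hypotheses increases the counter in \eqref{eq:addis}, whatever its $p$-value.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), apply Theorem~\ref{thm:main} to \eqref{eq:wa}, first with $\varepsilon=\alpha-(1-e^{-\alpha})>0$ and then with arbitrary $\varepsilon$.

In (b) we may assume $\tau-\lambda<1$, since otherwise the levels are deterministic. The first $k_0$ tests contribute at most $\alpha(\tau-\lambda)<\alpha$ by the Bonferroni inequality. The remaining tests form a spending procedure with the same $w$, whose largest level and budget both tend to zero as $k_0\to\infty$. By Theorem~\ref{thm:main}, their contribution tends to zero uniformly over all distributions.
\end{proof}

\begin{remark}\label{rem:ext}
Three variants follow directly.

(i) \emph{Two-sided tests.} Let $P_i=2\Q(|Z_i|)$ with centred, jointly normal null statistics. Consider the one-sided stream $Z_1,-Z_1,Z_2,-Z_2,\dots$ formed from the null statistics, with
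\[
\tilde w(p)=w\{2\min(p,1-p)\},\qquad \tilde a(x)=\tfrac12a\{(x-\sup w)_+/2\}.
\]
A false rejection in the original stream forces one by the plain $(\tilde w,\tilde a)$-procedure, whose budget is $A+a(0)\sup w/2$. So the upper bound of Theorem~\ref{thm:main} for a fixed $A<1$, and with it the error control in Corollary~\ref{cor:addis}(a), extend to two-sided tests.

(ii) \emph{Asymptotically normal statistics.} Suppose that, for each $N$, the null $z$-scores converge in distribution to a null vector as $n\to\infty$. The event that \eqref{eq:addis}, run on these scores alone, makes a rejection is a finite union of boxes. Its boundary has probability zero in the limit. Hence $\limsup_n\FWER_n(N)\le\alpha$ for every $N$ if $\gamma_1\le\gamma^*$. This is the criterion of \citet{jfb}, here obtained without consistent weights.

(iii) \emph{Offline testing.} Consider the plug-in Bonferroni rule that rejects $H_i$ if $P_i\le\alpha/\max(K,\hat N_0)$, where $\hat N_0=(1+\#\{j\le N:P_j>\lambda\})/(1-\lambda)$. Take $h$ as in the proof of Lemma~\ref{lem:det} for $w=\ind_{(\lambda,1]}/(1-\lambda)$. Let $T$ be the smallest number $T\ge K$ with $\PB\{\sum_{i\in\mathcal H^0(N)}h(Z_i)\le T\}\ge\eta$. With probability at least $1-\eta$, the level is at most $\alpha/\{(1-\eta)T\}=:\Q(t)$. Lemmas~\ref{lem:count} and~\ref{lem:sidak} bound the FWER by $\eta+1-\exp\{-\alpha(1-\eta)^{-2}\}+o(1)$ as $K\to\infty$. So for a floor $K$ depending only on $\alpha$ and $\lambda$, the rule controls the FWER under Assumption~\ref{ass} for all $N$.
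\end{remark}

\subsection{Continuous spending procedures}

With bootstrap weights the first levels need not be small. Consistency of the weights takes care of the large levels, and Theorem~\ref{thm:main} takes care of the infinitely many small ones. The proof is in the Appendix.

\begin{theorem}\label{thm:cont}
Let $0<\lambda<\tau\le1$ and consider \eqref{eq:cont} with the weights \eqref{eq:xi}, or its closed version, in which $\xi_{j,n}$ is replaced by $(1-R_{j,n})\xi_{j,n}$.
\begin{itemize}
\item[(a)] If $\sup_i\nu_{i,n}\to0$, there is $n_0$ such that $\FWER_n(\infty)\le\alpha$ for all $n\ge n_0$ and all distributions satisfying Assumption~\ref{ass}.
\item[(b)] Let $\tau=1$, let $\mathcal H^0$ be fixed, and let Assumption~\ref{ass} hold for every $n$. If only $\nu_{i,n}\to0$ for each $i$, then still
\[
\limsup_{n\to\infty}\ \lim_{N\to\infty}\FWER_n(N)<\alpha .
\]
\end{itemize}
\end{theorem}

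For continuous spending in the normal model, part (b) settles the order of limits discussed in Section~2.1 of \citet{jfb}. No uniform convergence across hypotheses is required.

\section{Counterexamples}\label{sec:counter}

Example~\ref{ex:cluster} shows that the bound on $a(0)$ in Theorem~\ref{thm:main} cannot be removed. We now show that joint normality and the spending form of the procedure are needed as well. In both examples all hypotheses are true.

\begin{example}[Normal marginals do not suffice]\label{ex:marg}
Consider \eqref{eq:addis} with $\lambda>0$ and all $\gamma_k>0$. Split the stream into independent finite blocks. With probability $\lambda$, the $p$-values of a block are drawn independently and uniformly from $(0,\lambda)$, and otherwise from $(\lambda,1)$. Each $P_i$ is uniform, so each $Z_i=\Q^{-1}(P_i)$ is standard normal.

If a block follows $j$ hypotheses and is of the first type, all its levels are at least $\alpha(\tau-\lambda)\gamma_{j+1}$. Choose the block so long that, given this type, some $p$-value falls below that bound with probability at least $1/2$. This yields independent events of probability at least $\lambda/2$, each forcing a rejection. Hence $\FWER(\infty)=1$, however small $\gamma_1$ is and whatever burn-in is used.
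\end{example}

\begin{example}[Graph procedures can fail]\label{ex:graph}
The continuous Adaptive-Graph of \citet{jfb} uses \eqref{eq:xi} with $\tau=1$ and the levels
\[
\alpha_{i,n}=(1-\lambda)\alpha\gamma_i+\sum_{j<i}g_{j,i}(1-\xi_{j,n})\alpha_{j,n}.
\]
Here $(\gamma_i)$ and each $(g_{j,i})_{i>j}$ are arbitrary non-negative sequences with sum at most one.

Split the stream into blocks $k=k_0,k_0+1,\dots$ of sizes $b_k=\lceil\log k\rceil$, where $k_0\ge3$. The statistics are centred and jointly normal, with correlation $1/2$ within blocks and $0$ between blocks. Let $\gamma_i=c/(k\log^2k)$ at the first index of block $k$, with $c$ normalizing the sum to one, and let $\gamma_i=0$ elsewhere. Let $g_{j,j+1}=1$ within blocks, and let all other $g_{j,i}$ vanish. The level at index $i$ of block $k$ is then
\[
\beta_k\prod_j(1-\xi_{j,n}),\qquad\beta_k=\frac{(1-\lambda)\alpha c}{k\log^2k},
\]
where $j$ runs over the earlier indices of the block.

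Fix $n$ and let $\nu_{i,n}=\nu>0$ for all $i$. Put $t=z_{\beta_k/2}$, so that $b_k=O(t^2)$ as $k\to\infty$. For $i$ in block $k$, let $E_i$ be the event that $Z_i\in[t,t+1]$ and all other statistics of the block lie in $[t/4,3t/4]$. These events are disjoint. Given $Z_i=z$, each other statistic of the block is $\mathcal N(z/2,3/4)$, so a union bound gives $\PB(E_i)=\{1-o(1)\}\beta_k/2$.

On $E_i$ the product above is at least $1-b_k\Phi(z_\lambda-\nu t/4)$, which tends to one. So $E_i$ implies the rejection of $H_i$ for large $k$, and block $k$ contains a rejection with probability at least $b_k\beta_k/4$. These bounds have infinite sum and the blocks are independent. By the Borel--Cantelli lemma,
\[
\FWER_n(\infty)=1\qquad\text{for every }n .
\]
The largest level $\beta_{k_0}$ can be made arbitrarily small. With $\ind\{P_j>\lambda\}$ in place of $\xi_{j,n}$, the same argument applies to the ADDIS-Graph of \citet{graph} with $\tau=1$, in its form for independent $p$-values.
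\end{example}

\section{Discussion}\label{sec:disc}

For jointly normal null statistics with known variances, dependence can substantially inflate the error rate of an adaptive spending procedure only through its large individual levels. Once these are avoided, or handled by a burn-in or by consistent weights, adaptivity and discarding can be used over an infinite horizon without any knowledge of the correlations. This is consistent with the inflation that \citet{jfb} observed for Adaptive-Spending, since their simulations use $\gamma_1=6/\pi^2$.

The results also separate two constructions that are equally valid under independence. In a spending procedure the level depends on the past through one cumulative count, which Lemma~\ref{lem:count} ties to the number of relevant tests. A graph can recycle the same budget within a small correlated group. Example~\ref{ex:graph} shows that the general budget condition of \citet{jfb}, which their graph satisfies, is therefore not sufficient over an infinite horizon.

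The main limitation is quantitative. The values of $\gamma^*$, $k_0$ and $n_0$ that could be extracted from our proofs are far too conservative for applications, so the results do not certify the usual default parameters. Determining the worst-case error rate for a given spending sequence remains open. It would also be useful to treat estimated variances over an infinite horizon, and to characterize the graphs that remain valid.

\section*{Appendix}
\subsection*{Deferred proofs}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $\ell\ge1$ be a Lipschitz constant of $h$. Choose $b$ and $\Delta>0$ such that $h\ge1/2$ on $(b-\Delta,b+\Delta)$. Below, $c$ and $C$ are positive constants that depend only on $h$ and $\eta$ and may change from line to line. All inequalities are asserted for $t$ above a threshold depending only on $h$ and $\eta$. Put
\[
\delta=t^{-4},\quad L=\log(1/\delta),\quad\omega=e^{-L^9},\quad\kappa=\frac{\eta^2}{25\ell^2L},\quad\rho=\frac Lt,\quad\bar T=t^2e^{t^2/2}.
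\]
Every fixed power of $L$ is negligible compared with every positive power of $t$.

Let $B=\{\sum_ih(Z_i)\le T\}$, $r_i=\E\{h(Z_i)\mid B\}$ and $r(U)=\sum_{i\in U}r_i$. Since $r(I)\le T$, the set
\[
J=\{i:r_i>1-\eta\}
\]
has the required size. We partition $I\setminus J$ into
\begin{align*}
I_1&=\{i\notin J:\mu_i<-t^{-1/2},\ r_i\ge\omega\},& I_2&=\{i\notin J:\mu_i\ge-t^{-1/2}\},\\
I_3&=\{i\notin J:-L^3\le\mu_i<-t^{-1/2},\ r_i<\omega\},& I_4&=\{i\notin J:\mu_i<-L^3,\ r_i<\omega\}.
\end{align*}

Two observations are used repeatedly. First, with $D_U$ as in Lemma~\ref{lem:gap}, Markov's inequality gives
\begin{equation}\label{eq:hit}
\PB(B\setminus D_U)\le2r(U)\PB(B).
\end{equation}
If $r(U)\le1/4$, then $\PB(D_U)\ge\delta/2$. So Lemma~\ref{lem:gap}(a) shows, for non-empty $U$, that
\begin{equation}\label{eq:width}
r(U)\le1/4\quad\Longrightarrow\quad\E M_U\le CL .
\end{equation}
Second, a set $U$ in which all $r_i\le x$ can be split into at most $1+r(U)/x$ groups, each with $r$-sum at most $2x$. To see this, fill each group until its sum reaches $x$.

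\medskip\noindent\emph{Step 1: the set $I_1$.} Since $|I_1|\le\bar T/\omega$,
\[
\PB(M_{I_1}\ge t)\le\frac{\bar T}{\omega}\exp\{-(t+t^{-1/2})^2/2\}\le t^2\exp(L^9-t^{1/2})\le\delta .
\]

\medskip\noindent\emph{Step 2: a few directions are correlated with all of $I_2\cup I_3$.} For $j=2,3$, let $O_j\subseteq I_j$ be maximal under inclusion among the subsets whose distinct elements satisfy $|\langle v_i,v_{i'}\rangle|\le\kappa$.

Suppose that $k=|O_2|\ge1/\kappa$, and put $F=k^{-1}\sum_{i\in O_2}h(Z_i)$. The Gram matrix of $(v_i)_{i\in O_2}$ has largest eigenvalue at most $1+\kappa k\le2\kappa k$. By the Cauchy--Schwarz inequality, $F$ is therefore $\ell(2\kappa)^{1/2}$-Lipschitz in $G$. Now (G1) gives
\[
|\E(F\mid B)-\E F|\le2\ell(\kappa L)^{1/2}=2\eta/5 .
\]
But $\E F\ge1-\ell t^{-1/2}\ge1-\eta/2$ and $\E(F\mid B)\le1-\eta$, a contradiction. Hence $|O_2|<1/\kappa$.

Suppose next that $O_3$ contains a set $U$ of size $\lfloor1/(4\omega)\rfloor$. Then $r(U)\le1/4$, so (G3) and \eqref{eq:width} give
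\[
cL^{9/2}-L^3\le\E M_U\le CL ,
\]
again a contradiction. Thus $O=O_2\cup O_3$ has at most $1/\omega$ elements. By maximality, every $i\in I_2\cup I_3$ has a partner $j(i)\in O$, possibly $i$ itself, with $|\langle v_i,v_{j(i)}\rangle|\ge\kappa$.

\medskip\noindent\emph{Step 3: the set $I_2\cup I_3$.} We may assume that it is non-empty. The variable $W=\max_{j\in O}|\langle v_j,G\rangle|$ satisfies
\[
\E W\le\{2\log(2/\omega)\}^{1/2}\le L^5/2,\qquad\PB(W>L^5)\le(2/\omega)e^{-L^{10}/2}\le\delta .
\]
Put $Y_i=Z_i-\langle v_i,v_{j(i)}\rangle\langle v_{j(i)},G\rangle$. Then $|Y_i-Z_i|\le W$, and $Y_i$ is $(1-\kappa^2)^{1/2}$-Lipschitz in $G$.

Split $I_2\cup I_3$ into singletons with $r_i>1/8$ and groups with $r(U)\le1/4$, using at most $8T+1\le9\bar T$ parts in total. Each part has $\E M_U\le CL$, by $\mu_i\le0$ or by \eqref{eq:width}. Hence $\E\max_{i\in U}Y_i\le L^5$. Applying (G1) to each of these maxima, and using $(1-\kappa^2)^{-1}\ge1+\kappa^2$, we get
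\begin{align*}
\PB(M_{I_2\cup I_3}\ge t)&\le\delta+9\bar T\exp\{-(1+\kappa^2)(t-2L^5)^2/2\}\\
&\le\delta+9t^2\exp(-\kappa^2t^2/2+4tL^5)\le2\delta .
\end{align*}

\medskip\noindent\emph{Step 4: the set $I_4$.} Split $I_4$ into at most $2\bar T/\omega$ groups $U$ with $r(U)\le2\omega$. By \eqref{eq:width}, each has $\E M_U\le CL$. By \eqref{eq:hit} and Lemma~\ref{lem:gap}(b), the event $B_U=B\cap\{M_U\ge b\}$ satisfies
\[
\PB(B_U)\le4\omega+C_0e^{-\Delta L^3}\le e^{-cL^3}.
\]
Write $G=\rho^{1/2}G'+(1-\rho)^{1/2}G''$ as in (G4), and define
\[
E_0=\{\PB(B\mid G')<\delta^3\},\qquad E_U=\{\PB(B_U\mid G')>\delta^3/2\}.
\]
Markov's inequality and the two parts of (G4) give
\[
\PB(E_0)\le\delta,\qquad\PB(E_U)\le\{2\delta^{-3}\PB(B_U)^{1/2}\}^{1/\rho}\le e^{-cL^2t}.
\]
Let $m_U=\E(M_U\mid G')$. This is $\rho^{1/2}$-Lipschitz in $G'$, while for fixed $G'$ the maximum $M_U$ is $(1-\rho)^{1/2}$-Lipschitz in $G''$.

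Outside $E_0\cup E_U$ we have $\PB(M_U<b\mid G')\ge\delta^3/2$, so (G1) forces $m_U\le CL^{1/2}$. A second use of (G1) then gives, outside $E_0\cup E_U$,
\[
\PB(M_U\ge t\mid G')\le\exp\{-(1+\rho)(t-CL^{1/2})^2/2\}\le\exp(-t^2/2-Lt/4).
\]
On $E_U$ we use (G1) conditionally on $G'$, then the Cauchy--Schwarz inequality, and then (G1) for $m_U$:
\begin{align*}
\PB(E_U\cap\{M_U\ge t\})&\le e^{-t^2}\,\E(\ind_{E_U}e^{tM_U})
\le e^{-(1+\rho)t^2/2}\,\PB(E_U)^{1/2}\,(\E e^{2tm_U})^{1/2}\\
&\le\exp(-t^2/2+\rho t^2/2+CLt-cL^2t)\le\exp(-t^2/2-Lt/4).
\end{align*}
The event $E_0$ is the same for all groups. Summing over the groups, we obtain
\[
\PB(M_{I_4}\ge t)\le\delta+4t^2\exp(L^9-Lt/4)\le2\delta .
\]
Steps 1, 3 and 4 together give $\PB(M_{I\setminus J}\ge t)\le5\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sidak}]
We may assume that all means are zero, that all $\beta_i>0$, and that $x_i=z_{\beta_i}\ge1$. Let $\Sigma$ be the correlation matrix. As in the comparison method of \citet{slepian}, we interpolate. For $s\in[0,1/2]$, let $F(s)$ be the probability that the $i$-th coordinate is below $x_i$ for all $i$ under the correlation matrix $(1-s)\Sigma+s\,\mathrm{Id}$. Then $F$ is continuous, and we need a lower bound on $F(0)$.

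By the identity of \citet{plackett}, the derivative of such a probability with respect to the $(i,j)$ correlation, at a non-singular matrix, is the bivariate normal density $\varphi_2$ at $(x_i,x_j)$ times a conditional probability. Hence, for $s>0$,
\[
F'(s)\le\sum_{i<j:\ \Sigma_{ij}<0}|\Sigma_{ij}|\,\varphi_2\{x_i,x_j;(1-s)\Sigma_{ij}\}.
\]
For $x,y\ge1$ and $0\le r<1$, put $u=(1-r^2)^{-1}\ge1$ and $v=(x^2+2rxy+y^2)/2\ge1$. Then
\[
\varphi_2(x,y;-r)=(2\pi)^{-1}u^{1/2}e^{-uv}\le(2\pi)^{-1}e^{-v}=\varphi(x)\varphi(y)e^{-rxy}.
\]
Moreover, $|\Sigma_{ij}|\exp(-|\Sigma_{ij}|x_ix_j/2)\le1/(x_ix_j)$ and $\varphi(x_i)/x_i\le2\beta_i$. It follows that $F'(s)\le4\sum_{i<j}\beta_i\beta_j\le8$. With $\sigma=\min(1/2,\varepsilon/16)$ we get $F(0)\ge F(\sigma)-\varepsilon/2$.

Realize the law for $s=\sigma$ by $(1-\sigma)^{1/2}Z_i+\sigma^{1/2}Y_i$, where the $Y_i$ are independent standard normal variables, independent of $Z$. Let $p_i$ be the conditional probability given $Z$ that the $i$-th coordinate is at least $x_i$, so that $\E p_i=\beta_i$. By conditional independence and Jensen's inequality,
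\[
F(\sigma)=\E\prod_i(1-p_i)\ge\E e^{-\sum_ip_i}-\sum_i\E p_i^2\ge e^{-\sum_i\beta_i}-\sum_i\E p_i^2 .
\]
Finally, $\E p_i^2$ is the probability that two standard normal variables with correlation $1-\sigma$ are both at least $x_i$. Considering their sum gives $\E p_i^2\le\Q[x_i\{2/(2-\sigma)\}^{1/2}]$. For small $q$ this is at most $\varepsilon\beta_i/4$, so $\sum_i\E p_i^2\le\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Put $\theta=\tau-\lambda=\psi(0)$ and $a(x)=\alpha\theta f(1+x)/s$. Since $f$ is continuous, non-increasing and not constant, we have $\theta\sum_{k\ge1}f(1+k\theta)<\int_1^\infty f$. Therefore
\[
\alpha':=\sum_{k\ge0}a(k\theta)<\alpha .
\]
We show that the limit superior of $\FWER_n(\infty)$ is at most $\alpha'$, uniformly over the distributions in case (a).

Fix $\eta\in(0,1)$, relabel the true hypotheses as $1,2,\dots$ and drop the index $n$. Put $X_i=Z_i-\mu_i$ and $S_i=\sum_{j\le i}\xi_j$. For both versions of the procedure, a false rejection implies $P_i\le a(S_{i-1})$ for some $i$. We use that $\psi$ is $1$-Lipschitz and that
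\[
\psi(y)=\int_{z_\tau}^{z_\lambda}\varphi(x-y)\,dx\ge c_1e^{-y^2}
\]
for some $c_1>0$, because $(x-y)^2/2\le x^2+y^2$.

\medskip\noindent\emph{Small levels.} Since $\nu_j\le1$, we have $\xi_j\ge c_1e^{-1}\ind\{|Z_j|\le1\}=c_2w(P_j)$ for a fixed weight function $w$ and a constant $c_2>0$. The budget of the spending function $x\mapsto\min\{q,a(c_2x)\}$ tends to zero with $q$. By Theorem~\ref{thm:main}, we can fix $q>0$ such that, for all $n$ and all distributions,
\[
\PB[P_i\le\min\{q,a(S_{i-1})\}\text{ for some }i]\le\eta .
\]
Choose $x_0>0$ with $a(x_0)\le q$. It remains to bound the probability that $P_i\le a(S_{i-1})$ for some $i$ with $S_{i-1}<x_0$.

\medskip\noindent\emph{Large levels in case (a).} For large $n$, all $\nu_i\le1/4$. Then
\[
\xi_i\ge c_1e_i\exp(-X_i^2/8),\qquad e_i=\exp(-\mu_i^2/8)\le1 .
\]
Choose $K$ with $c_1Ke^{-1/(8\eta)}\ge x_0$. Let $i_0$ be the first index with $\sum_{i\le i_0}e_i\ge K$, and $i_0=\infty$ if there is none. In both cases $\sum_{i\le i_0}e_i\le K+1$.

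If $i_0<\infty$, Markov's inequality shows that the $e_i$-weighted average of the $X_i^2$, $i\le i_0$, is at most $1/\eta$ with probability at least $1-\eta$. On this event Jensen's inequality gives $S_{i_0}\ge x_0$. So the indices $i>i_0$ contribute at most $\eta$.

Next choose $M$ such that $\Q(z_{a(0)}+x)\le\eta e^{-x^2/8}/(K+1)$ for all $x\ge M$. By a union bound, the indices $i\le i_0$ with $\mu_i\le-M$ contribute at most $\eta$.

At most $k_1=(K+1)e^{M^2/8}$ indices remain, and they are deterministic. For each of them, $|\xi_i-\theta|\le\nu_i(M+|X_i|)$ tends to zero in probability, uniformly over the distributions. By continuity of $a$, for large $n$ and with probability at least $1-\eta$, the $k$-th of these indices satisfies $a(S_{i-1})\le a\{(k-1)\theta\}+\eta/k_1$, simultaneously for all $k$. By a union bound they contribute at most $\alpha'+2\eta$. Altogether, $\FWER_n(\infty)\le\alpha'+5\eta$ for large $n$. Taking $\eta\le(\alpha-\alpha')/5$ proves (a).

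\medskip\noindent\emph{Large levels in case (b).} Here $\psi$ is decreasing, so $\xi_i\ge\psi(\nu_iX_i)$, which tends to $\theta$ in probability for each $i$. Fix an integer $k_1>x_0/\theta$. If there are at least $k_1$ true hypotheses, then $\PB(S_{k_1}<x_0)\to0$. So in any case only the indices $i\le k_1$ matter, and the last union bound applies to them. This gives $\limsup_n\FWER_n(\infty)\le\alpha'+3\eta$, and $\eta$ was arbitrary.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Borell(1982)]{borell} C. Borell. Positivity improving operators and hypercontractivity. \emph{Mathematische Zeitschrift} 180, 225--234, 1982.

\bibitem[Datta and Dey(2026)]{datta} S. Datta and M. Dey. Some asymptotic results on multiple testing under weak dependence. arXiv:2602.21359, 2026.

\bibitem[Ding et al.(2015)]{dez} J. Ding, R. Eldan and A. Zhai. On multiple peaks and moderate deviations for the supremum of a Gaussian field. \emph{Annals of Probability} 43, 3468--3493, 2015.

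\bibitem[Ellis et al.(2018)]{ellis} J. L. Ellis, J. Pecanka and J. Goeman. Gaining power in multiple testing of interval hypotheses via conditionalization. arXiv:1801.00141, 2018.

\bibitem[Finner and Gontscharuk(2009)]{finner} H. Finner and V. Gontscharuk. Controlling the familywise error rate with plug-in estimator for the proportion of true null hypotheses. \emph{Journal of the Royal Statistical Society B} 71, 1031--1048, 2009.

\bibitem[Fischer et al.(2023)]{graph} L. Fischer, M. Bofill Roig and W. Brannath. ADDIS-Graphs for online error control with application to platform trials. arXiv:2301.11711, 2023.

\bibitem[Fischer et al.(2024)]{closure} L. Fischer, M. Bofill Roig and W. Brannath. The online closure principle. \emph{Annals of Statistics} 52, 817--841, 2024.

\bibitem[Foster and Stine(2008)]{foster} D. P. Foster and R. A. Stine. $\alpha$-investing: a procedure for sequential control of expected false discoveries. \emph{Journal of the Royal Statistical Society B} 70, 429--444, 2008.

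\bibitem[Gontscharuk(2010)]{gontscharuk} V. Gontscharuk. \emph{Asymptotic and Exact Results on FWER and FDR in Multiple Hypotheses Testing}. Dissertation, Heinrich-Heine-Universit\"at D\"usseldorf, 2010.

\bibitem[Guo and Sarkar(2016)]{guo} W. Guo and S. Sarkar. Adaptive controls of FWER and FDR under block dependence. arXiv:1611.03155, 2016.

\bibitem[Jankovic et al.(2024)]{jfb} V. Jankovic, L. Fischer and W. Brannath. Asymptotic online FWER control for dependent test statistics. arXiv:2401.09559, 2024.

\bibitem[Ledoux(2001)]{ledoux} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem[Ledoux and Talagrand(1991)]{lt} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Lei(2026)]{lei} L. Lei. How much can Gaussian dependence inflate the Benjamini--Hochberg procedure's FDR? arXiv:2607.14812, 2026.

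\bibitem[Nelson(1973)]{nelson} E. Nelson. The free Markoff field. \emph{Journal of Functional Analysis} 12, 211--227, 1973.

\bibitem[Plackett(1954)]{plackett} R. L. Plackett. A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 351--360, 1954.

\bibitem[\v{S}id\'ak(1967)]{sidak} Z. \v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{Journal of the American Statistical Association} 62, 626--633, 1967.

\bibitem[Slepian(1962)]{slepian} D. Slepian. The one-sided barrier problem for Gaussian noise. \emph{Bell System Technical Journal} 41, 463--501, 1962.

\bibitem[Tian and Ramdas(2021)]{tian} J. Tian and A. Ramdas. Online control of the familywise error rate. \emph{Statistical Methods in Medical Research} 30, 976--993, 2021.

\bibitem[Wei(2026)]{wei} Z. Wei. Uniform FDR consistency of the Benjamini--Hochberg procedure under Gaussian dependence. arXiv:2611.40273, 2026.

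\bibitem[Zrnic et al.(2021)]{zrnic} T. Zrnic, A. Ramdas and M. I. Jordan. Asynchronous online testing of multiple hypotheses. \emph{Journal of Machine Learning Research} 22(33), 1--39, 2021.

\end{thebibliography}

\end{document}
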